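\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Does the Sensitivity of Value at Risk\\ Determine the Risk Profile?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ and $S$ be independent non-negative losses. We ask whether the law of $S$ and the sensitivity curve $\VaR_\alpha(L+S)-\VaR_\alpha(L)$, $0<\alpha<1$, determine the law of $L$ up to an additive constant. For unbounded $S$, we prove that they do if $P(S>x)=o(1/x)$, if $L$ has a finite mean, if $L$ has an atom at its left endpoint, or if $S$ is compound Poisson with a bounded severity density. In general, however, the answer is negative. When $S$ is Pareto with tail index less than one, we construct infinitely many laws whose tails differ by log-periodic terms and whose curves coincide at every level. A second construction shows that $o(1/x)$ cannot be relaxed to $O(1/x)$.
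\end{abstract}

\section{Introduction}

When a loss factor $S$ is added to a risk profile $L$, the capital measured by value at risk (VaR) at the confidence level $\alpha$ changes by
\begin{equation}\label{diff}
\Delta\VaR_\alpha^{L,S}:=\VaR_\alpha(L+S)-\VaR_\alpha(L).
\end{equation}
Kato (2017) studies (\ref{diff}) as $\alpha\to1$ for the sensitivity analysis of operational risk models. Suppose that $L$ and $S$ are independent, have regularly varying tails with indices $\beta$ and $\gamma>\beta+1$, and that $L$ has an eventually non-increasing density. He shows that $\Delta\VaR_\alpha^{L,S}\to\E[S]$. This limit retains no trace of $L$.

In this paper we ask whether the trace is really lost. Suppose that we know the law of a test loss $S$ and are told its incremental charge (\ref{diff}) at every level, but are told neither of the two VaRs. Can we recover the law of $L$? An additive constant is invisible, and the question is whether anything else is. This is not a deconvolution problem in the usual sense. Both distribution functions are unknown, and only the horizontal distance between their graphs is observed.

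The answer depends on both ends of the distributions. If $xP(S>x)\to0$, then $S$ reveals every non-negative $L$ if and only if $S$ is unbounded. In particular, this covers the whole regime in which Kato's limit is $\E[S]$. A Pareto loss with tail index $\gamma<1$, on the other hand, fails to distinguish infinitely many risk profiles. Yet a compound Poisson sum of the same Pareto losses reveals every $L$.

Earlier work on (\ref{diff}), and on the related diversification ratio, concerns the forward problem of passing from the laws to the VaRs. See Degen et al.\ (2010) for second-order asymptotics, and Chen, Cheung et al.\ (2026) for heterogeneous tails. Closest to our question are the recent studies of VaR at all levels at once. Imamura and Kato (2025) prove that integrable losses are comonotonic if VaR is subadditive at every level. Mohammed (2025) proves this for non-negative losses, and Chen, Lin and Wang (2026) do so under one-sided integrability. These results contain one instance of our problem: for non-degenerate $S$, the particular curve $\VaR_\alpha(S)$ is produced only by constant $L$. In contrast, we treat arbitrary curves. We have not found this inverse problem in the literature.

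Several of our tools have precedents. Part of the uniqueness proof localizes the fact that convolution contracts the Wasserstein distance. The rigidity of this contraction is studied by Fathi et al.\ (2025); here the distance may be infinite. Acciaio et al.\ (2023) prove uniqueness up to translation for a different equation involving quantiles and convolutions. Log-periodic tails are a known obstruction in linear inverse problems for regular variation (Jacobsen et al., 2009). Two further borrowed ideas are credited in Remark \ref{rem_idea}.

Our results have two financial implications.
\begin{itemize}
\item[(a)] In the usual compound Poisson framework, two models with the same sensitivity curve for one unbounded scenario loss differ only by a constant.
\item[(b)] For a scenario consisting of a single infinite-mean loss, two models can have the same curve while the difference of their VaRs is unbounded.
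\end{itemize}

Section \ref{sec_model} fixes the setting, and Section \ref{sec_basic} records two elementary obstructions. Section \ref{sec_main} states the main results, which Section \ref{sec_ex} applies to standard models. Section \ref{sec_conc} concludes. The proofs are collected in Appendix \ref{sec_app}.

\section{Notation and Model Settings}\label{sec_model}

For a random variable $X$, write $F_X(x)=P(X\le x)$, $\bar F_X=1-F_X$ and
\[
Q_X(\alpha)=\VaR_\alpha(X)=\inf\{x\ ;\ F_X(x)\ge\alpha\},\qquad 0<\alpha<1 .
\]
Thus $Q_X(\alpha)\le x$ if and only if $\alpha\le F_X(x)$. The left endpoint of $X$ is $l_X=Q_X(0+)$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

All losses are non-negative, and each risk profile is independent of $S$. We call $\alpha\mapsto\Delta\VaR^{L,S}_\alpha$, $0<\alpha<1$, the \emph{sensitivity curve} of $L$. We say that $S$ \emph{identifies} $L$ if every non-negative $L'$ with the same sensitivity curve has the law of $L+c$ for some $c\in\mathbb R$. Nothing else is assumed about $L'$. The property is unaffected by translating $L$ or $S$, or by multiplying both by the same positive constant.

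\section{Basic Obstructions to Identification}\label{sec_basic}

We first explain why we use unbounded test losses and all confidence levels.

\begin{proposition}\label{prop_basic}\
\begin{itemize}
\item[\rm(i)] If $S$ is bounded, then there is an $L$ which $S$ does not identify.
\item[\rm(ii)] If $S$ is exponential and $0<\alpha_0<1$, then there are two laws, not translates of each other, whose sensitivity curves agree on $(\alpha_0,1)$.
\end{itemize}
\end{proposition}

The reason for (i) is that a bounded loss cannot measure a long gap in the support of $L$.

\section{Main Results}\label{sec_main}

We consider four conditions. The first two concern large losses, and the other two concern small ones.
\begin{description}
\item[\mbox{[A1]}] $x\bar F_S(x)\to0$ as $x\to\infty$.
\item[\mbox{[A2]}] $\E[L]<\infty$.
\item[\mbox{[A3]}] $P(L=l_L)>0$.
\item[\mbox{[A4]}] $P(S=l_S)>0$, and $P(l_S<S\le l_S+x)=O(x)$ as $x\downarrow0$.
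\end{description}
Condition [A1] is strictly weaker than $\E[S]<\infty$.

\begin{theorem}\label{th_unique}
Let $S$ be unbounded. If at least one of {\rm[A1]--[A4]} holds, then $S$ identifies $L$.
\end{theorem}

Together with Proposition \ref{prop_basic}(i), this shows that a loss satisfying [A1] or [A4] identifies every $L$ if and only if it is unbounded. No density or regular variation is required, and $S$ may be a lattice variable.

For regularly varying $L$ and $S$ with tail indices $\beta$ and $\gamma$, Theorem \ref{th_unique} gives identification whenever $\max\{\beta,\gamma\}>1$. One might expect that unboundedness alone is enough. Our second result shows that identification can fail for every $\beta=\gamma<1$.

\begin{theorem}\label{th_non}\
\begin{itemize}
\item[\rm(i)] Let $0<\gamma<1$, $\lambda=2^{1/\gamma}$, and $\bar F_S(x)=x^{-\gamma}$ for $x\ge1$. There is a loss $L$, with $\bar F_L(x)=x^{-\gamma}$ for $x\ge\lambda$, which has the following property. For every smooth $1$-periodic function $\varphi$ with $\int_0^1\varphi=0$ and every sufficiently small $\eps>0$, there is a loss $L'$ such that
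\[
\Delta\VaR^{L',S}_\alpha=\Delta\VaR^{L,S}_\alpha\quad\text{for all }\alpha\in(0,1)
\]
and
\begin{equation}\label{tail}
\bar F_{L'}(x)=x^{-\gamma}+\eps\,\frac{\varphi(\log_\lambda x)}{x}+o\Big(\frac1x\Big),\qquad x\to\infty .
\end{equation}
In particular, $S$ does not identify $L$.
\item[\rm(ii)] There are losses $S$ and $L$, with $\bar F_S(x)\asymp\bar F_L(x)\asymp1/x$ for $x\ge1$, such that $S$ does not identify $L$.
\end{itemize}
All these losses can be taken to have densities.
\end{theorem}

A translation changes the tail (\ref{tail}) only by $o(1/x)$, so different functions $\eps\varphi$ give laws which are not translates of each other. If $\varphi\not\equiv0$, the difference $\VaR_\alpha(L')-\VaR_\alpha(L)$ oscillates with an amplitude of order $(1-\alpha)^{-1}$. Assertion (ii) shows that the rate in [A1] is sharp.

\begin{remark}\label{rem_idea}
The construction has two steps. We first solve the problem with $\bar F_{L+S}$ replaced by its first-order approximation $\bar F_L+\bar F_S$. For (ii), this step uses a symmetry between a map and its inverse which goes back to McMillan (1971). The two true sensitivity curves then differ by a bounded function.

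We then remove that difference by solving a Poisson equation for a Markov chain on confidence levels. The difficulty is to keep the corrected quantile function increasing near $\alpha=0$. For this we give $L$ an extremely thin left tail, along which the chain forgets its starting point. The mechanism is akin to the one in de Bruijn (1949) for delay equations. By [A3], some restriction on the left tail of $L$ is unavoidable.
\end{remark}

\section{Examples}\label{sec_ex}

\subsection{The case of compound Poisson losses}

In the loss distribution approach, $L$ is compound Poisson and so has an atom at zero. By [A3], every unbounded $S$ identifies it, even among profiles that are not compound Poisson.

Next let $S$ be compound Poisson with positive intensity and a severity density that is bounded near zero. Then $S$ is unbounded and [A4] holds, so $S$ identifies every $L$, however heavy the tails are. Both observations apply to all the numerical examples of Kato (2017).

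\subsection{The case of a single generalized Pareto loss}

Let $\bar F_S(x)=(1+\xi_Sx/\sigma_S)_+^{-1/\xi_S}$ for $x\ge0$, read as an exponential tail when $\xi_S=0$. For $\xi_S>0$, this is an affine image of a Pareto law with $\gamma=1/\xi_S$. We obtain the following.
\begin{center}
\begin{tabular}{ccc}\hline
Shape & Does $S$ identify every $L$? & Source\\ \hline
$\xi_S<0$ & no & Proposition \ref{prop_basic}(i)\\
$0\le\xi_S<1$ & yes & Theorem \ref{th_unique}\\
$\xi_S=1$ & not decided here & \\
$\xi_S>1$ & no & Theorem \ref{th_non}(i)\\ \hline
\end{tabular}
\end{center}
In the last two rows, identification holds by [A4] as soon as the loss occurs with a probability strictly between zero and one.

\section{Concluding Remarks}\label{sec_conc}

Under any one of [A1]--[A4], the sensitivity curve for a single unbounded loss contains the whole risk profile up to a constant. Without these conditions it need not, and failure already occurs for tails of order $1/x$.

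The test loss in Theorem \ref{th_non}(ii) is a log-periodic modification of the Pareto law of index one. We do not know the answer for that Pareto law itself. Our results also concern exact curves, and the stability of the reconstruction under estimation error remains to be studied.

\appendix
\section{Appendix}\label{sec_app}

\subsection{Proofs of Proposition \ref{prop_basic} and Theorem \ref{th_unique}}

\begin{proof}[Proof of Proposition \ref{prop_basic}]
(i) Let $S\le M$, and let $L$ take the values $0$ and $t>M$ with probability $1/2$ each. Its curve is $Q_S(2\alpha)$ for $\alpha\le1/2$ (with $Q_S(1)=Q_S(1-)$) and $Q_S(2\alpha-1)$ for $\alpha>1/2$. This does not depend on $t$.

(ii) Let $L$ and $S$ be standard exponential and $a=Q_L(\alpha_0)$. Put $L'=L$ on $\{L>a\}$ and $L'=\log\E[e^L\,|\,L\le a]$ otherwise. Since $\bar F_{L+S}(y)=\bar F_L(y)+e^{-y}\E[e^L;L\le y]$, and likewise for $L'$, we have $F_L=F_{L'}$ and $F_{L+S}=F_{L'+S}$ on $[a,\infty)$. Hence the corresponding quantiles agree above $\alpha_0$.
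\end{proof}

For the rest of this subsection, $S$ is unbounded, with law $\mu$, distribution function $G$ and $l_S=0$. Thus $0<G<1$ on $(0,\infty)$. Let $L_1$ and $L_2$ have the same sensitivity curve. Write $F_i,Q_i$ for the distribution and quantile functions of $L_i$, and $H_i=F_i*\mu$, $R_i$ for those of $L_i+S$. Note that $H_i\le F_iG$. Put
\[
w=F_2-F_1,\qquad h=Q_1-Q_2=R_1-R_2 .
\]
We must show that $h$ is constant. Computing the area between two graphs in both directions gives, for $0<u\le1$,
\begin{equation}\label{area}
\int_0^uh_+=\int_0^\infty(F_2\wedge u-F_1)_+\,dx=\int_0^\infty(H_2\wedge u-H_1)_+\,dx .
\end{equation}
The same holds for $h_-$ with the indices exchanged. Define
\[
\Theta(y)=\int_0^y\{w_+*\mu-(w*\mu)_+\}\,dx=\int_0^y\min\{w_+*\mu,\ w_-*\mu\}\,dx .
\]
This function is non-decreasing, and it is symmetric in $L_1,L_2$.

\begin{lemma}\label{lem_pos}
If $h$ is not constant, then $\Theta(\infty)>0$ after a suitable non-negative constant is added to $L_1$ or $L_2$.
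\end{lemma}

\begin{proof}
By exchanging the indices and adding a constant, we can arrange that $h(0+)<0<\sup h$. Then $u_*=\inf\{u\,;\,h(u)>0\}\in(0,1)$. Take $u_n\downarrow u_*$ with $h(u_n)>0$, and let $J_n=(Q_2(u_n),Q_1(u_n))$. On $J_n$ we have $F_1<u_n\le F_2$. Hence $w>0$ there, and $w_+*\mu>0$ there because $l_S=0$.

For large $n$ we also have $H_1\le u_nG(Q_1(u_1))<u_*$ on $J_n$. Suppose that $H_2(x)>H_1(x)$ for some $x\in J_n$. Any level $v$ strictly between $H_1(x)$ and $H_2(x)\wedge u_*$ then satisfies $R_2(v)\le x<R_1(v)$, contrary to the definition of $u_*$. So $w*\mu\le0$ on $J_n$, and the integrand of $\Theta$ is positive there.
\end{proof}

\begin{lemma}\label{lem_flux}
For $\alpha\in(0,1)$ and $y=\min_iR_i(\alpha)$,
\[
\Theta(y)\le\sup_{d>0}\ d\min\{1-\alpha,\ P(S\ge d)\}.
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $h(\alpha)\le0$. Put $x_i=Q_i(\alpha)$, so that $x_1\le x_2$ and $y=R_1(\alpha)\le R_2(\alpha)$. Then (\ref{area}) with $u=\alpha$ reads $\int_0^{x_1}w_+=\int_0^y(w*\mu)_+$. Therefore
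\[
\Theta(y)=\int_0^yw_+(z)P(S<y-z)\,dz-\int_0^{x_1}w_+
\le\int_{x_1}^y(F_2(z)-\alpha)_+P(S<y-z)\,dz .
\]
The last integrand vanishes for $z<x_2$ and is at most $1-\alpha$. We may thus assume $d:=y-x_2>0$.

Write $L_2=Q_2(U)$ with $U$ uniform, and let $x_2\le z<y$. The events $\{U\le\alpha,\,S<d\}$ and $\{\alpha<U\le F_2(z),\,S<y-z\}$ are disjoint. Both imply $L_2+S<R_2(\alpha)$, which has probability at most $\alpha$. Hence $(F_2(z)-\alpha)P(S<y-z)\le\alpha P(S\ge d)$, and the assertion follows.
\end{proof}

The next lemma uses the theorem of Titchmarsh (1926). If $f_1,f_2$ are integrable on $(0,b)$ and $\int_0^xf_1(z)f_2(x-z)dz=0$ for almost all $x<b$, then each $f_i$ vanishes a.e.\ on some $(0,b_i)$, where $b_i\ge 0$ and $b_1+b_2\ge b$.

\begin{lemma}\label{lem_cont}
If $h=0$ on $(0,u)$ for some $u>0$, then $F_1=F_2$.
\end{lemma}

\begin{proof}
Suppose that $b=\inf\{x\,;\,w(x)\ne0\}$ is finite. Both $F_i$ are at least $u$ wherever they differ, so $u_*=\min_iF_i(b)>0$ by right continuity. Say $F_1(b)=u_*$. Then $F_1\wedge u_*=F_2\wedge u_*$. So $h=0$ on $(0,u_*)$, and $H_1\wedge u_*=H_2\wedge u_*$.

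Since $H_1(b)\le u_*G(b)<u_*$, we get $H_1=H_2$ on $[0,b')$ for some $b'>b$. Thus $\int_0^xw(z)G(x-z)dz=\int_0^xw*\mu=0$ for $x<b'$. Titchmarsh's theorem and right continuity give $w=0$ on $[0,b')$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_unique} under {\rm[A1]} or {\rm[A2]}]
Both conditions survive translations, so by Lemma \ref{lem_pos} it suffices to prove $\Theta(\infty)=0$. Under [A1], let $\alpha\to1$ in Lemma \ref{lem_flux}. The bound tends to zero, while $y\ge Q_S(\alpha)\to\infty$. If instead $\E[L_1]<\infty$, then $w_+\le\bar F_1$ is integrable. In that case (\ref{area}) with $u=1$ gives $\int(w*\mu)_+=\int w_+=\int w_+*\mu$.
\end{proof}

In the two remaining cases we normalize $l_{L_1}=l_{L_2}=0$, so that $Q_i(0+)=R_i(0+)=0$.

\begin{proof}[Proof of Theorem \ref{th_unique} under {\rm[A3]}]
Let $u_1=F_1(0)>0$. By Lemma \ref{lem_cont}, it suffices to exclude $F_2(0)=0$, so assume that this holds. We have $H_1\ge u_1G$, and $R_2=Q_2+R_1$ on $(0,u_1)$.

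If $G(0)>0$, then $R_1=0$ and $R_2=Q_2$ near zero. So $H_2(x)=F_2(x)>0$ for small $x>0$, which contradicts $H_2\le F_2G$.

If $G(0)=0$, choose $v\in(0,u_1)$ so small that $u_2:=F_2(R_2(v))<u_1$. Working on an atomless space, take an event $A\subset\{L_2+S\le R_2(v)\}$ with $P(A)=v$ and $\E[L_2+S;A]=\int_0^vR_2$. Then $\E[L_2;A]\ge\int_0^vQ_2$. Also $P(A,\,S\le x)\le u_2G(x)$, so
\[
\E[S;A]\ge\int_0^\infty(v-u_2G)_+>\int_0^\infty(v-u_1G)_+\ge\int_0^\infty(v-H_1)_+=\int_0^vR_1 .
\]
Adding the two bounds contradicts $R_2=Q_2+R_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_unique} under {\rm[A4]}]
Write $\mu=q\delta_0+\nu$, where $0<q<1$ and $\nu([0,x])\le Cx$ for all $x\ge0$. Put
\[
r(u)=\frac1u\int_0^u|h|,\qquad r^*(u)=\sup_{t\le u}r(t),\qquad
\ell(u)=\frac1u\sum_{i=1}^2\int_0^{Q_i(u)}F_i .
\]
The function $r$ is continuous with $r(0+)=0$, and $\ell\le Q_1+Q_2$. Fix $\bar u>0$ with $C\ell\le\frac12\min\{q,1-q\}$ on $(0,\bar u]$. For $u\le\bar u$, let $v=v(u)=u(q+C\ell(u))$.

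For $x<Q_1(u)$ we have $F_1*\nu(x)\le C\int_0^xF_1\le v-qu$. At such points, therefore, $H_2\wedge v\ge q(F_2\wedge u)+\min_iF_i*\nu$, and so
\[
(H_2\wedge v-H_1)_+\ge q(F_2\wedge u-F_1)_+-w_-*\nu .
\]
For the same $x$, (\ref{area}) gives $\int_0^xw_-\le\int_0^{F_1(x)}h_-\le r^*(u)F_1(x)$. Moreover $\int_0^yw_-*\nu\le C\int_0^y(\int_0^xw_-)\,dx$. Integrating the last display over $(0,Q_1(u))$ thus yields
\[
\int_0^vh_+\ge q\int_0^uh_+-Cr^*(u)\int_0^{Q_1(u)}F_1 .
\]
Add the symmetric inequality. We find that
\begin{equation}\label{rec}
r(v(u))\ge\frac{q-C\ell(u)}{q+C\ell(u)}\,r(u)\qquad\text{whenever }r(u)=r^*(u).
\end{equation}

Suppose that $r^*(\bar u)>0$. Let $u_0$ maximize $r$ on $(0,\bar u]$, and let $u_{n+1}$ maximize $r$ on $(0,v(u_n)]$. These maxima are positive by (\ref{rec}), and hence are attained. Since $u_{n+1}\le\frac{1+q}2u_n$,
\[
\sum_n\ell(u_n)=\sum_i\int_0^{Q_i(u_0)}\sum_{n:\,u_n>F_i(x)}\frac{F_i(x)}{u_n}\,dx\le\frac2{1-q}\sum_iQ_i(u_0)<\infty .
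\]
By (\ref{rec}), $r(u_n)$ stays away from zero, contrary to $r(0+)=0$. Hence the left-continuous function $h$ vanishes on $(0,\bar u)$, and Lemma \ref{lem_cont} applies.
\end{proof}

\subsection{Removal of a bounded discrepancy}\label{sec_corr}

From now on, $0<\gamma\le1$ and $\lambda=2^{1/\gamma}$. We assume the following about the distribution function $G$ of $S$.
\begin{description}
\item[\mbox{[B]}] $S\ge1$ has a density $g$ that is smooth and positive on $[1,\infty)$, and $\bar G(\lambda x)=\bar G(x)/2$ for $x\ge1$.
\end{description}
Then $g\asymp x^{-1-\gamma}$ and $g^{(m)}=O(x^{-1-\gamma-m})$ on $[1,\infty)$. For $0<u<1$, put
\[
\theta(u)=(1+\log(1/u))^{3/2},\qquad\sigma(u)=u\theta(u),\qquad I(u)=\sigma(u)(1-u)^{1+1/\gamma}.
\]
For a locally Lipschitz function $k$ on $(0,1)$, let $\|k\|=\sup|k|+\operatorname{ess\,sup}I|k'|$.

Let $\mathcal Q_M$ be the set of locally Lipschitz $Q$ with $M^{-1}\le IQ'\le M$ a.e. Each such $Q$ is bounded below, because $1/I$ is integrable at zero. We write $TQ$ for the quantile function of $Q(U)+S$, where $U$ is uniform and independent of $S$. The sensitivity curve is then $TQ-Q$.

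\begin{proposition}\label{prop_corr}
Given $M\ge1$ and $v_*\in(0,1)$, there is $\eta>0$ with the following property. If $Q\in\mathcal Q_M$, $\|e\|\le\eta$, $\int_0^1e=0$ and $e=0$ on $(0,v_*]$, then there is a bounded $k$ with $Q+k\in\mathcal Q_{2M}$ and
\[
T(Q+k)-(Q+k)=TQ-Q-e .
\]
\end{proposition}

In this subsection, the positive constants $c,C$ depend only on $G$, $M$ and $v_*$. For $Q\in\mathcal Q_{2M}$, let $F$ and $H$ be the distribution functions of $Q(U)$ and $Q(U)+S$, and let $f=F'$. Define
\[
\pi_Q(v,u)=\frac{g(TQ(v)-Q(u))}{H'(TQ(v))},\qquad\Pi_Qj(v)=\int_0^1\pi_Q(v,u)j(u)\,du .
\]
The kernel $\pi_Q$ is the joint density of the two uniform variables $H(Q(U)+S)$ and $U$. It is therefore doubly stochastic. We denote by $\omega_j(b)$ the oscillation of $j$ on $(0,b]\cap(0,1)$.

\begin{lemma}\label{lem_kernel}
Uniformly in $Q\in\mathcal Q_{2M}$, we have $(TQ)'\asymp1/I$ and the following.
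\begin{itemize}
\item[\rm(a)] $\pi_Q(v,u)\ge c/\sigma(v)$ for $u\le c\sigma(v)$, and $\pi_Q(v,u)=0$ for $u\ge C\sigma(v)$. If $v\le1/2$, then $\pi_Q(v,u)\le C/\sigma(v)$.
\item[\rm(b)] For bounded measurable $j$, the function $\Pi_Qj$ is locally Lipschitz, and $I(v)|(\Pi_Qj)'(v)|\le C\theta(v)\,\omega_j(C\sigma(v))$ a.e.
\end{itemize}
\end{lemma}

\begin{proof}
Translate $Q$ and $S$ so that $Q(0+)=l_S=0$. Then $g(x)\asymp(1+x)^{-1-\gamma}$ and $|g'|\le Cg$ on $[0,\infty)$. Also $1+Q(u)\asymp(1-u)^{-1/\gamma}$ and $f(Q(u))\asymp I(u)$, whence $f\le Cg$. Put $y=TQ(v)$, $s=F(y)\ge v$ and
\[
D=H'(y)=\int_0^sg(y-Q(u))\,du .
\]
Note that $\pi_Q(v,u)=0$ for $u>s$.

Let $v\le1/2$. Then $y\le Q(3/4)+Q_S(3/4)\le C$, so $1-s\ge c$ and $g\asymp1$ on $[0,y]$. Hence $D\asymp s$, $\pi_Q(v,\cdot)\asymp1/s$ on $(0,s)$, and
\[
v=\int_0^sG(Q(s)-Q(u))\,du\asymp\int_0^suQ'(u)\,du\asymp\int_0^s\frac{du}{\theta(u)}\asymp\frac s{\theta(s)} .
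\]
In particular $cs^2\le v\le s$, so $\theta(s)\asymp\theta(v)$. It follows that $s\asymp\sigma(v)$, $D\asymp I(v)$ and $f(y)/D\le C\theta(v)$.

Let $v>1/2$. Then $s\asymp\sigma(v)\asymp1$. We have $g(y-Q(u))\ge cg(y)$ for $u<s$, and $D\le C(g*g)(y)\le Cg(y)$. So $D\asymp g(y)$, $\pi_Q(v,\cdot)\ge c$ on $(0,s)$, and $f(y)/D\le C$. Integrating $H'\asymp g$ over $(y,\infty)$ gives $1-v\asymp(1+y)^{-\gamma}$, and again $D\asymp I(v)$.

This proves (a), and also $(TQ)'=1/D\asymp1/I$. For (b), put $J=j\circ F$, so that $\Pi_Qj(v)=((Jf)*g)(y)/(f*g)(y)$. For bounded $\psi$ on $[0,\infty)$ we have $(\psi*g)'=g(0)\psi+\psi*g'$ a.e. Hence the $y$-derivative of the quotient is
\[
\frac1D\Big\{g(0)f(y)\big(J(y)-\Pi_Qj(v)\big)+\int_0^y\big(J(z)-\Pi_Qj(v)\big)f(z)g'(y-z)\,dz\Big\}.
\]
Its modulus is at most $C\theta(v)\omega_j(s)$. Multiplying by $dy/dv=1/D$ gives (b).
\end{proof}

\begin{lemma}\label{lem_poisson}
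Let $\Pi$ be an operator whose kernel is doubly stochastic and satisfies {\rm(a)} and {\rm(b)}. Let $\|e\|<\infty$, $\int_0^1e=0$ and $e=0$ on $(0,v_*]$. Then there is exactly one bounded $j$ with $j-\Pi j=e$ and $\int_0^1j=0$. It satisfies $\|j\|\le C\|e\|$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bounded solution.} Consider the Markov chain with transition operator $\Pi$, and let $V(v)=v^{-1/2}$. By (a), $\Pi V\le C\theta^{-1/2}V$ on $(0,1/2]$. Fix $v_0\le v_*$ so small that $\Pi V\le V/2$ on $(0,v_0)$, that $\sigma$ increases on $(0,v_0]$, and that $c\sigma\ge2v_0$ on $B=[v_0,1)$.

A chain started at $v$ stays in $(0,v_0)$ for $n$ steps with probability at most $2^{-n}V(v)$. It therefore visits $B$ at some positive time almost surely. Let $\Pi_B(v,\cdot)$ be the law of the first such visit.

Lebesgue measure is invariant for $\Pi$, so its restriction to $B$ is invariant for the induced chain $\Pi_B$. By (a), for $v\in B$ the measure $\Pi_B(v,\cdot)$ dominates a fixed multiple of Lebesgue measure on $(v_0,2v_0)$. Hence $\Pi_B$ contracts oscillations on $B$ by a fixed factor less than one.

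Since $\int_Be=0$, the series $j=\sum_{n\ge0}\Pi_B^ne$ converges on $B$, with $\sup|j|\le C\sup|e|$. Extend it by $j=\Pi_Bj$ on $(0,v_0)$. Conditioning on the first step gives $\Pi j=\Pi_Bj$ everywhere, so $j-\Pi j=e$. We then subtract the mean of $j$. By optional stopping, a bounded solution of $j=\Pi j$ satisfies $j=\Pi_Bj$ and is therefore constant. This proves uniqueness.

\emph{Step 2: decay of the oscillation at zero.} Let $b$ be small and $\vartheta=\theta(b)$. On $[b\vartheta^{-2},b\vartheta^2]$, which lies in $(0,v_0)$, we have $\vartheta/2\le\theta\le2\vartheta$. Put $K=2C\vartheta$, with $C$ as in (a). For small $b$ we have $K^{3/2}\le\vartheta^2$.

If $a$ lies in this interval, the chain leaves $(0,a)$ by entering $[a,Ka]$. As $j=\Pi j$ on $(0,v_0)$, optional stopping shows that
\begin{equation}\label{maxp}
\inf_{[a,Ka]}j\le j(u)\le\sup_{[a,Ka]}j\qquad\text{for all }u\le Ka .
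\end{equation}
Taking $a=b/K$, we see that $\omega_j(b)$ is the oscillation of $j$ on $[b/K,b]$. For $v'\le v$ in $[b/K,b]$, (\ref{maxp}) with $a=v/\sqrt K$ gives
\[
|j(v)-j(v')|\le\sup\big\{|\Pi j(v)-\Pi j(u)|\ ;\ v/\sqrt K\le u\le v\sqrt K\big\}.
\]
For such $u$, (a) shows that $\Pi(v,\cdot)$ and $\Pi(u,\cdot)$ are carried by $(0,b\vartheta^2]$. It also shows that they have common mass at least $c\,(u\wedge v)/(u\vee v)\ge c/\sqrt K$. Consequently
\[
\omega_j(b)\le(1-c\vartheta^{-1/2})\,\omega_j(b\vartheta^2).
\]

Let $t=1+\log(1/b)$, so that $\vartheta=t^{3/2}$. Passing from $b$ to $b\vartheta^2$ lowers $t$ by $3\log t$. We can therefore iterate $\lfloor t/(6\log t)\rfloor$ times before $t$ is halved, each time with a factor at most $1-ct^{-3/4}$. This gives
\[
\omega_j(b)\le C\exp(-ct^{1/4}/\log t)\sup|j|\le C\sup|j|/\theta(b)
\]
for small $b$. Hence $\theta(v)\omega_j(C\sigma(v))\le C\sup|j|$ for all $v\in(0,1)$. Now $j=e+\Pi j$ and (b) yield $\|j\|\le C\|e\|$.
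\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_corr}]
The set $\mathcal K=\{k\,;\,\|k\|\le1/(2M)\}$ is convex, and it is compact for locally uniform convergence. For $k\in\mathcal K$ and $0\le t\le1$, we have $Q+tk\in\mathcal Q_{2M}$.

The function $(y,t)\mapsto\int_0^1G(y-Q(u)-tk(u))\,du$ is $C^1$, because $g$ is bounded with only one discontinuity and $Q+tk$ is strictly increasing. Implicit differentiation gives $\partial_tT(Q+tk)=\Pi_{Q+tk}k$. Thus
\[
T(Q+k)-TQ=\Pi^kk,\qquad\Pi^k:=\int_0^1\Pi_{Q+tk}\,dt ,
\]
and we have to solve $k-\Pi^kk=e$.

Lemma \ref{lem_poisson} applies to the average $\Pi^k$. Let $j(k)$ be the solution of $j-\Pi^kj=e$ which it provides. For small $\eta$, the map $k\mapsto j(k)$ sends $\mathcal K$ into itself.

To check continuity, let $k_n\to k$, and suppose that $j(k_n)\to j$ along a subsequence. The laws of $(Q+tk_n)(U)+S$ converge weakly and $T(Q+tk)$ is continuous, so $T(Q+tk_n)\to T(Q+tk)$ pointwise. Dominated convergence then gives $\Pi^{k_n}j(k_n)\to\Pi^kj$ pointwise. By uniqueness, $j=j(k)$.

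A continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point (the Schauder--Tychonoff theorem). This fixed point is the required $k$.
\end{proof}

\subsection{Proof of Theorem \ref{th_non}}

In this subsection, constants do not depend on the small parameter $\eps>0$. We start with the first-order problem.

\begin{lemma}\label{lem_model}
Let $S$ be Pareto with index $\gamma<1$, or let $\gamma=1$ and let $S$ be a suitably chosen loss satisfying {\rm[B]}. For small $\eps$, there are smooth functions $w_1,w_2$, vanishing on $(-\infty,\lambda]$, with the following properties. Here $W_i(x)=\int_0^xw_i$.
\begin{itemize}
\item[\rm(M1)] $|W_i|\le C\eps$, and $|w_i^{(m)}(x)|\le C\eps x^{-1-m}$ for $m=0,1,2$.
\item[\rm(M2)] Along some sequence $\xi_n=\lambda^n\xi_0>0$, we have $\xi_nw_i(\xi_n)\to0$, and $W_i(\xi_n)$ converges.
\item[\rm(M3)] For $p$ below a positive constant, the solutions of $\bar G(x_i)+w_i(x_i)=p$ and $2\bar G(z_i)+w_i(z_i)=p$ satisfy $z_1-x_1=z_2-x_2$.
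\end{itemize}
If $\gamma<1$, we can take $w_1=0$ and $w_2(x)=\eps x^{-1}\varphi(\log_\lambda x)+O(\eps^2x^{\gamma-2})$ for large $x$, with any $\varphi$ as in Theorem \ref{th_non}. If $\gamma=1$, then $x(w_1-w_2)(x)$ does not tend to zero.
\end{lemma}

\begin{proof}
\emph{The case $\gamma<1$.} Put
\[
N(b)=1+(\lambda-1)b^{-1/\gamma},\qquad\Phi(b)=bN(b)^\gamma-1=(b^{1/\gamma}+\lambda-1)^\gamma-1 .
\]
Then $N(1)=\lambda$, $\Phi(1)=1$ and $\kappa:=\Phi'(1)=\lambda^{\gamma-1}\in(0,1)$. By Koenigs' linearization theorem (Milnor, 2006, Theorem 8.2), there is a real analytic $\Lambda$ near zero with $\Lambda(0)=\Lambda'(0)=1$ and $\Phi(\Lambda(\zeta))=\Lambda(\kappa\zeta)$. The product
\[
\Gamma(\zeta)=\prod_{n\ge0}\frac\lambda{N(\Lambda(\kappa^n\zeta))}
\]
is analytic near zero. It satisfies $\Gamma(0)=1$ and $\Gamma(\zeta)N(\Lambda(\zeta))=\lambda\Gamma(\kappa\zeta)$.

For $X\ge1$, set $\zeta(X)=\eps X^{\gamma-1}\varphi(\log_\lambda X)$. Then $\zeta(\lambda X)=\kappa\zeta(X)$ and $\zeta^{(m)}=O(\eps X^{\gamma-1-m})$. For small $\eps$, the map $x(X)=X\Gamma(\zeta(X))$ has derivative $1+O(\eps)$. So we can define $b(x(X))=\Lambda(\zeta(X))$. Replacing $X$ by $\lambda X$ shows that
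\begin{equation}\label{inv}
b\big(xN(b(x))\big)=\Phi(b(x)).
\end{equation}

Let $w_1=0$ and $w_2(x)=\chi(x)x^{-\gamma}(b(x)-1)$, where $\chi$ is smooth, equals $0$ below $\lambda$ and equals $1$ above $2\lambda$. The chain rule gives the derivative bounds in (M1). Taylor's formula gives $b(x)-1=\zeta(x)+O(\eps^2x^{2\gamma-2})$, which is the stated expansion of $w_2$. Its remainder is integrable, and its main term has integral zero over every $[x,\lambda x]$. This gives the bound on $W_2$. It also gives (M2), if we choose $\xi_0$ with $\varphi(\log_\lambda\xi_0)=0$.

Finally, let $x\ge2\lambda$, $p=x^{-\gamma}b(x)$ and $z=xN(b(x))$. By (\ref{inv}),
\[
2\bar G(z)+w_2(z)=z^{-\gamma}(\Phi(b(x))+1)=p .
\]
Hence $z_2-x_2=z-x=(\lambda-1)p^{-1/\gamma}=z_1-x_1$.

\emph{The case $\gamma=1$.} Modify $1/p$ inside $(1/2,1)$ and extend it by scaling, to obtain a smooth $q$ on $(0,1]$ with $q'<0$, $q(1)=1$ and $q(p/2)=2q(p)$, which is affine on an open interval $J\subset(1/2,1)$. Then $\bar G=q^{-1}$ satisfies [B].

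Let $\zeta\not\equiv0$ be smooth with compact support in $J$ and with $\int_J\zeta=0$. Extend it by $\zeta(p/2)=\zeta(p)/2$. Put
\[
\phi_1=\id+\eps\zeta,\qquad\phi_2=\phi_1^{-1},\qquad\psi_i=2\phi_i-\id .
\]
For small $\eps$, these are increasing diffeomorphisms of $(0,1]$. They commute with $p\mapsto p/2$, preserve each $J_n=2^{-n}J$, and fix all other points.

Let $w_i=\psi_i^{-1}(\bar G)-\bar G$ on $[2,\infty)$. Then $w_i(2x)=w_i(x)/2$, $w_i$ vanishes near each $2^n$, and $w_i=O(\eps)$ in $C^2[2,4]$. Every increasing bijection $\phi$ of $J_n$ satisfies $\int_{J_n}(\phi^{-1}-\id)=-\int_{J_n}(\phi-\id)$. Since $q$ is affine on $J_n$, it follows that $w_i$ has integral zero over each $[2^n,2^{n+1}]$. So (M1) and (M2) hold, with $\xi_0=1$. An increasing involution is the identity, so $\phi_1\ne\phi_2$. Hence $x(w_1-w_2)(x)$ is a non-zero periodic function of $\log x$ for $x\ge2$.

In (M3) we have $x_i=q(2\phi_i(p)-p)$. Writing $\bar G(z_i)=\psi_i(r)$, the second equation becomes $2\phi_i(r)=p$, so $z_i=2q(2p-\phi_i^{-1}(p))$. If $p$ lies in no $J_n$, then $z_i-x_i=q(p)$. If $p\in J_n$, both arguments of $q$ lie in $J_n$ for small $\eps$, and
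\[
z_i-x_i=q(p)+2q'(p)\{2p-\phi_i(p)-\phi_i^{-1}(p)\}.
\]
This is the same for $i=1$ and $i=2$.
\end{proof}

We now attach the thin left tail. Let $Q_0=Q_S$ on $[1/2,1)$, and let $Q_0(u)=c_0\int_0^udt/\sigma(t)$ on $(0,1/2]$, with $c_0$ chosen so that $Q_0(1/2)=\lambda$. The corresponding distribution function $F_0$ equals $G$ on $[\lambda,\infty)$.

For $i=1,2$, put $\bar F_i=\bar F_0+w_i$. Write $f_i=F_i'$ and $H_i=F_i*g$ for $i=0,1,2$. By (M1),
\begin{equation}\label{ratio}
f_i=(1+O(\eps))f_0,\qquad\text{and hence}\qquad H_i'=(1+O(\eps))H_0' .
\end{equation}
So $F_i$ is a distribution function. Let $Q_i$ be its quantile function, and let $v_*=H_0(\lambda)>0$.

\begin{lemma}\label{lem_error}
There is $M$ such that $Q_1,Q_2\in\mathcal Q_M$ for all small $\eps$. The function $e=(TQ_2-Q_2)-(TQ_1-Q_1)$ vanishes on $(0,v_*]$ and has integral zero. Moreover $\|e\|\to0$ as $\eps\to0$.
\end{lemma}

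\begin{proof}
On $[0,\lambda]$ we have $F_i=F_0$ and $H_i=H_0$. So $Q_i=Q_0$ on $(0,1/2]$ and $TQ_i=TQ_0$ on $(0,v_*]$. Since $v_*\le1/2$, we get $e=0$ on $(0,v_*]$.

\emph{Step 1: expansions of the convolutions.} Put $\tau(y)=\int_1^ysg(s)ds$ and $t=y-\tau(y)$. Then $\tau'=O(y^{-\gamma})$ and $t\sim y$. Suppose that $|\psi^{(m)}(x)|\le Ax^{-r-m}$ for $m\le2$ and $x\ge\lambda$. For $f=g$ or $f=f_0$, and for large $y$, we claim that
\[
\int_0^{y/2}\psi(y-s)f(s)\,ds=\psi(t)+O(Ay^{-r-\gamma}).
\]
Indeed, both $\psi(t)$ and the integral equal $\psi(y)-\tau(y)\psi'(y)$ up to such an error. This follows from Taylor's formula and
\[
\int_0^{y/2}\!f=1+O(y^{-\gamma}),\quad\int_0^{y/2}\!sf=\tau(y)+O(y^{1-\gamma}),\quad\int_0^{y/2}\!s^2f+\tau(y)^2=O(y^{2-\gamma}).
\]

Splitting $f_0*g$ at $y/2$, we obtain $H_0'(y)=2g(t)+O(y^{-1-2\gamma})$. Integration by parts and (M1) give $\int_0^{y/2}w_i(s)g(y-s)ds=O(\eps y^{-1-\gamma})$. Therefore
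\begin{align}
\bar H_0(y)&=2\bar G(t)+\rho(t),\qquad\rho=O(t^{-2\gamma}),\quad\rho'=O(t^{-1-2\gamma}),\label{H0}\\
\bar H_i(y)-\bar H_0(y)&=w_i*g(y)=w_i(t)+O(\eps t^{-1-\gamma}),\label{Hi}
\end{align}
where $\rho$ is $C^1$.

\emph{Step 2: derivatives.} On $[\lambda,\infty)$, both $f_0$ and $H_0'$ are continuous and $\asymp x^{-1-\gamma}$, and $H_0'\sim2g$. Write $x_0=Q_0(v)$ and $y_0=TQ_0(v)$. By (\ref{ratio}), (\ref{Hi}) and (M1),
\begin{equation}\label{disp}
\begin{aligned}
|Q_i(v)-x_0|&\le Cx_0^{1+\gamma}|w_i(x_0)|\le C\eps x_0^\gamma,\\
|TQ_i(v)-y_0|&\le Cy_0^{1+\gamma}|w_i*g(y_0)|\le C\eps y_0^\gamma .
\end{aligned}
\end{equation}
In particular, the quantiles change by factors $1+O(\eps)$.

Since $|g'|\le Cg/x$ and $H_0'\sim 2g$, both $\log f_0$ and $\log H_0'$ are uniformly continuous functions of $\log x$ for $x>\lambda$. Together with (\ref{ratio}), this shows that $Q_i'/Q_0'\to1$ and $(TQ_i)'/(TQ_0)'\to1$ uniformly as $\eps\to0$. We have $Q_0'\asymp1/I$ by construction, and $(TQ_0)'\asymp1/I$ by Lemma \ref{lem_kernel}. Hence $Q_i\in\mathcal Q_M$ for a fixed $M$, and $\operatorname{ess\,sup}I|e'|\to0$.

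\emph{Step 3: $\sup|e|=O(\eps)$.} By (\ref{disp}), we need only consider $p=1-v$ below a small constant. Put $y_i=TQ_i(v)$ and $t_i=y_i-\tau(y_i)$, and let $2\bar G(z_0)=p$. Fix $i\in\{1,2\}$. For $a,b\in[0,1]$, define $Y=Y(a,b)$ as the large solution of
\[
2\bar G(Y)+a\rho(Y)+bw_i(Y)=p .
\]
The left-hand side has derivative $-D$, where $D=2g-a\rho'-bw_i'\asymp Y^{-1-\gamma}$. Thus $Y\asymp t_0$ throughout, and
\[
Y(0,0)=z_0,\qquad Y(0,1)=z_i,\qquad Y(1,0)=t_0,\qquad Y(1,1)=t_i+O(\eps).
\]
The last two relations follow from (\ref{H0}) and (\ref{Hi}).

We have $Y(1,b)-Y(0,b)=O(t_0^{1-\gamma})$ and $\partial_bY=w_i(Y)/D$. When $a$ passes from $0$ to $1$, the numerator $w_i(Y)=O(\eps/t_0)$ changes by $O(\eps t_0^{-1-\gamma})$. The denominator changes by $O(t_0^{-1-2\gamma})$, by the bounds on $g'$, $\rho'$ and $w_i''$. So $\partial_bY(1,b)-\partial_bY(0,b)=O(\eps)$. Integration in $b$ gives
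\[
t_i-t_0=z_i-z_0+O(\eps).
\]
By (\ref{disp}), $\tau(y_i)-\tau(y_0)=O(\eps)$. Hence $y_2-y_1=z_2-z_1+O(\eps)$. By (M3), $z_2-z_1=Q_2(v)-Q_1(v)$, so $e(v)=O(\eps)$.

\emph{Step 4: the integral.} Fix $\eps$, and let $u_n=G(\xi_n)$. We have
\[
\int_0^{u_n}(Q_i-Q_0)=\int_0^\infty(F_0\wedge u_n-F_i\wedge u_n)\,dx .
\]
The last integrand equals $w_i$ below both $u_n$-quantiles and vanishes above both. Between them it is $O(1/\xi_n)$. By (\ref{disp}) and (M2), their distance is $o(\xi_n^\gamma)$. So the integral equals $W_i(\xi_n)+o(1)$.

By (\ref{H0}) and [B], $y_n^*:=TQ_0(u_n)\sim\xi_{n+1}$. Then (\ref{Hi}), (M1) and (M2) give $w_i*g(y_n^*)=o(1/y_n^*)$. The same argument therefore yields
\[
\int_0^{u_n}(TQ_i-TQ_0)=W_i*g(y_n^*)+o(1)=W_i(\xi_{n+1})+o(1).
\]
The second equality holds because $W_i$ is bounded and $W_i'=O(1/x)$. Since $W_i(\xi_n)$ converges, $\int_0^{u_n}e\to0$. As $e$ is bounded, $\int_0^1e=0$.
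\end{proof}

\begin{proof}[Proof of Theorem \ref{th_non}]
Take $S,w_1,w_2$ from Lemma \ref{lem_model}. For small $\eps$, Lemma \ref{lem_error} allows us to apply Proposition \ref{prop_corr} to $Q_2$ and $e$. We obtain a bounded $k$ with $Q_2+k\in\mathcal Q_{2M}$ and
\[
T(Q_2+k)-(Q_2+k)=TQ_1-Q_1\quad\text{on }(0,1).
\]
So $L=Q_1(U)$ and $L'=(Q_2+k)(U)+\sup|k|$ are non-negative losses with densities and with the same sensitivity curve. Since $k$ is bounded, for each fixed $c\in\mathbb R$ we have
\[
\bar F_{L'}(x)-\bar F_{L+c}(x)=w_2(x)-w_1(x)+O(x^{-1-\gamma}),\qquad x\to\infty .
\]
If $\gamma<1$, then $Q_1=Q_0$ depends on neither $\eps$ nor $\varphi$, and the case $c=0$ is (\ref{tail}). If $\gamma<1$ and $\varphi\not\equiv0$, or if $\gamma=1$, the right-hand side is not $o(1/x)$. Hence $L'$ does not have the law of any $L+c$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
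\item Acciaio, B., Marini, A. and Pammer, G. (2023). Calibration of the Bass local volatility model. arXiv:2311.14567.
\item de Bruijn, N. G. (1949). The asymptotically periodic behavior of the solutions of some linear functional equations. \emph{Amer. J. Math.} 71, 313--330.
\item Chen, Y., Cheung, K. C., Ling, H. K., Tang, Q. and Yam, S. C. P. (2026). Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.
\item Chen, Y., Lin, L. and Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.
\item Degen, M., Lambrigger, D. D. and Segers, J. (2010). Risk concentration and diversification: second-order properties. \emph{Insurance Math. Econom.} 46, 541--546.
\item Fathi, M., Goldman, M. and Tsodyks, D. (2025). Quantitative rigidity of the Wasserstein contraction under convolution. Preprint.
\item Imamura, Y. and Kato, T. (2025). A note on subadditivity of value at risks (VaRs): a new connection to comonotonicity. arXiv:2509.12558.
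\item Jacobsen, M., Mikosch, T., Rosi\'nski, J. and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Ann. Appl. Probab.} 19, 210--242.
\item Kato, T. (2017). Theoretical sensitivity analysis for quantitative operational risk management. \emph{Int. J. Theor. Appl. Finance} 20; arXiv:1104.0359.
\item McMillan, E. M. (1971). A problem in the stability of periodic systems. In \emph{Topics in Modern Physics: A Tribute to Edward U. Condon}, Colorado Associated University Press, 219--244.
\item Milnor, J. (2006). \emph{Dynamics in One Complex Variable}, 3rd ed. Princeton University Press.
\item Mohammed, N. (2025). VaR at its extremes: impossibilities and conditions for one-sided random variables. arXiv:2512.07787.
\item Titchmarsh, E. C. (1926). The zeros of certain integral functions. \emph{Proc. London Math. Soc.} (2) 25, 283--302.
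\end{list}

\end{document}
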